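\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\Eu}{\mathsf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Universal level statistics at the band centre\\ of lattice ensembles with fermionic replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove random matrix universality at the band centre for a class of non-Gaussian lattice Hamiltonians in dimension $d\ge3$, whose law carries the weight $(\det H)^p$ with $p\ge2$ even. The hopping has the standard exponentially decaying profile and is a Gaussian scale mixture whose mixing variable has nonnegative cumulants. The site potential is any sign-symmetric matrix ensemble, and both satisfy moment conditions. Band width, number of orbitals and disorder strength are arbitrary and stay fixed as the volume grows. For orthogonal, unitary and symplectic symmetry, every limit of the levels on the scale of the inverse volume is the Hua--Pickrell process with an independent, possibly random, density. This density vanishes for narrow bands. It is positive for wide bands with weak site potential, and then the states are extended. The unweighted case $p=0$ is not covered.
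\end{abstract}

\section{Introduction}

This paper concerns the level statistics of disordered lattice Hamiltonians when the volume grows and everything else is fixed. The superbosonization formula \cite{Sommers,LSZ,BEKYZ} was proposed as a route to universality for non-Gaussian invariant ensembles, including lattice models with local gauge symmetry like those of Wegner \cite{Wegner}. It leads to a supermatrix field with a compact Fermi-Fermi and a noncompact Bose-Bose sector. In Efetov's theory \cite{Efetov} such a field can order in dimension $d\ge3$, and its constant mode then produces random matrix statistics. The proofs of these statistics for band matrices that we know need a band width growing with the volume \cite{SS,YY,DYYY}. There are also recent results on finite-volume Anderson models at weak disorder \cite{And} and on random regular graphs \cite{HHW}. Here we obtain random matrix statistics on a lattice with no large or small parameter, and for non-Gaussian disorder. In contrast to those works, we stay at the band centre and keep the number $p$ of fermionic replicas positive.

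Keeping $p$ replicas means weighting the disorder with $(\det H)^p$. This is also the ensemble of $p$ dynamical fermions \cite{VZ}, whose mean-field version is known to be universal \cite{ADMN}. The weight does not confine the problem to the compact sector. That sector describes products of characteristic polynomials, as studied for band matrices in \cite{TS}. Level statistics need ratios, hence an arbitrary number $q$ of commuting vectors as well.

As in Sommers' proof \cite{Sommers}, we treat the two kinds of vectors separately and then combine them. The Gram matrices of the Grassmann vectors form a spin system whose weight is not positive but is reflection positive. We apply to it the method of \cite{FSS,FILS}, following the work of Salmhofer and Seiler on chiral symmetry breaking \cite{SaSe}. Certain correlations get one sign from reflection positivity and the opposite sign from the positivity of the law of $H$, so they vanish in the limit; this is akin to the argument of Vafa and Witten \cite{VW}. The resulting estimates hold in mean square. They therefore survive the insertion of commuting vectors and close the Ward identities. That microscopic loop equations determine level statistics was shown for the sine process by Bourgade and Huang \cite{BH}, see also \cite{GHW}. We solve ours directly, without a local law, and find a matrix Cauchy distribution as in \cite{Brouwer,BO}.

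\section{Universality formula}

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Hermitian quaternion matrices are read as selfdual complex matrices, with $\Tr$ and $\det$ counting each Kramers pair once. Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $L$ even, and $V=L^d$. There are $N$ orbitals per site, so the index $i=(x,\alpha)$ takes $n=NV$ values. The projection on site $x$ is $\pi_x$, and a function $a$ on $\Lambda$ is identified with $\sum_xa_x\pi_x$. The variance profile is that of \cite{DPS},
\[
J=(1-W^2\Delta)^{-1},
\]
where $-\Delta$ has the symbol $\varepsilon(\kappa)=2\sum_{j=1}^d(1-\cos\kappa_j)$.

Let $e$ run through the standard basis of the Hermitian $n\times n$ matrices over $\mathbb F$, orthonormal for $\Tr AB$. Each $e$ lies in one block $b=\{x,y\}$, possibly with $x=y$. We write $J_e=J_b=J_{xy}$, and likewise for other symmetric kernels. The Hamiltonian is
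\begin{equation}\label{H}
H=H^0+\lambda\bigoplus_xU_x,\qquad H^0=\sum_eh_e\,e,\qquad h_e=\sqrt{2\tau_eJ_e/\beta}\;\gamma_e .
\end{equation}
The $\gamma_e$ are standard Gaussians, all $\gamma_e,\tau_b,U_x$ are independent, and we assume the following.
\begin{itemize}
\item[(A)] The $\tau_b$ are copies of a variable $\tau>0$ with mean $1$, all positive and negative moments finite, and all cumulants nonnegative.
\item[(B)] The $U_x$ are copies of a Hermitian $N\times N$ matrix $U$ over $\mathbb F$ with all moments finite, and $-U$ has the same law as $U$.
\end{itemize}
The cumulant condition holds for infinitely divisible $\tau$; an example for (A) is the inverse Gaussian law. The Gaussian band matrix is the case $\tau=1$, $\lambda=0$. With $\Eu$ the average over these variables, we study
\[
\E[\,\cdot\,]=\Eu\big[(\det H)^p\,\cdot\,\big]\big/\Eu(\det H)^p .
\]

The limit is described as follows. Let $Y_q$ be a Hermitian $q\times q$ matrix over $\mathbb F$ with density proportional to
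\begin{equation}\label{cauchy}
\det(1+Y^2)^{-\beta(q-1)/2-1-p/2}.
\end{equation}
If its eigenvalues are written as $\cot(\varphi_j/2)$, the angles form the circular Jacobi $\beta$-ensemble with weight $\prod_j|1-e^{\ii\varphi_j}|^p$. Li and Valk\'o \cite[Corollary 15]{LV} proved that $\prod_j\sin(\varphi_j/2-z/q)/\sin(\varphi_j/2)$ converges in law to a random entire function $\xi$. Equivalently,
\begin{equation}\label{xi}
\det(1-zY_q/q)\Longrightarrow\xi(z)\qquad(q\to\infty).
\end{equation}
Convergence of entire functions is always meant locally uniformly. The law of $\xi$ depends only on $\beta$ and $p$. Its zeros form the Hua--Pickrell process, here with asymptotic spacing $\pi$. For $\beta=p=2$ this is the sine process conditioned to have a point at the origin, with that point removed.

The unit of energy will be read off from the sample. Let $\Box$ be a cube of side $R=2\lceil\sqrt{\log L}\,\rceil$, and put
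\begin{equation}\label{sigma}
K_{xy}=\frac{|(x+\Box)\cap(y+\Box)|}{R^{2d}},\qquad c_e=\frac{K_e}{\tau_eJ_e},\qquad
\sigma_L=\frac1{pV}\sum_ec_e(\gamma_e^2-1).
\end{equation}

\begin{theorem}\label{T1}
Assume (A) and (B). Fix $d\ge3$, $\beta\in\{1,2,4\}$, $N\ge1$, $W>0$, $\lambda\ge0$ and an even $p\ge2$. Every sequence of even $L\to\infty$ has a subsequence along which, under $\E$,
\begin{equation}\label{main}
\Big(\sigma_L,\ \frac{\det(H-z/V)}{\det H}\Big)\Longrightarrow\big(\Sigma^2,\ \xi(\Sigma z)\big),
\end{equation}
where $\Sigma\ge0$ is a bounded random variable independent of $\xi$. Moreover, let $E_j,\psi_j$ be the eigenvalues and normalized eigenvectors of $H$. For each $t>0$ there is $C$ such that, for large $L$ and all real $a$ with $\sum_xa_x=0$,
\begin{equation}\label{que}
\begin{gathered}
\E\sum_{|E_j|,|E_l|\le t/V}|\psi_j^\dagger a\psi_l|^2\le\frac{C}{V^2}\,\big(a,(-\Delta)^{-1}a\big),\\
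\E\sum_{|E_j|\le t/V}\ \sum_x|\psi_j(x)|^4\le\frac CV .
\end{gathered}
\end{equation}
\end{theorem}

By Hurwitz's theorem the rescaled levels $VE_j$ converge to the Hua--Pickrell process of density $\Sigma/\pi$, which is empty if $\Sigma=0$. In particular, neither Poisson nor intermediate statistics occur on this scale, whatever the disorder strength. Both possibilities for $\Sigma$ are realized. Put
\[
I_d=\int_{[-\pi,\pi]^d}\frac{d\kappa}{(2\pi)^d\,\varepsilon(\kappa)} .
\]

\begin{theorem}\label{T2}
Under the same assumptions, every limit $\Sigma$ in \eqref{main} has the following properties almost surely.
\begin{itemize}
\item[(a)] If $\tau=1$ and $\lambda=0$, then $\Sigma^2\ge N-\big(1+2(p-1)/\beta\big)I_d/W^2$.
\item[(b)] If $W\ge1$ and $\lambda\le1$, then $\Sigma^2\ge N-C(W^{-2}+\lambda^2)$, with $C$ independent of $W$ and $\lambda$.
\item[(c)] If $W$ is small enough, the other parameters being fixed, then $\Sigma=0$. In fact $\E\Tr H^{-2}\le CV$.
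\end{itemize}
\end{theorem}

When the bound in (a) or (b) is positive, no subsequence is needed: the unfolded levels $V|\sigma_L|^{1/2}E_j$ converge to the zeros of $\xi$ as even $L\to\infty$. Since $I_3=0.2527\ldots$, this covers the three-dimensional Gaussian band matrix with $p=2$, a single orbital and any $W\ge1$, in all three symmetry classes.

We do not prove that $\Sigma$ is deterministic, which would require excluding a coexistence of phases, nor that there is a single transition point. The proof uses that $J_{xy}>0$ at all distances, so it does not apply to strictly finite range.

\section{Proof}

Constants $C,c>0$ do not depend on $L$, which is taken large. We write $\sigma=\sigma_L$. Conjugation by block diagonal unitary matrices over $\mathbb F$ preserves the law of $H^0$ and all quantities in the theorems. We may therefore assume that $U_x=\mathrm{diag}(v_{(x,1)},\dots,v_{(x,N)})$, with the eigenvalues in random order, so that this vector has a symmetric law.

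\subsection{Commuting vectors}

We first reduce \eqref{main} to two Ward identities. Put $T=(VH)^{-1}$. Fix $q\ge1$, numbers $u_1,\dots,u_q\in\ii\mathbb R\setminus\{0\}$ and $\chi\in C_c^\infty(\mathbb R)$. With $u_0=0$ define
\begin{gather*}
G_k=(H-u_k/V)^{-1},\qquad s_k=V^{-1}\Tr G_k,\qquad s_{kl}=V^{-2}\Tr G_kG_l,\\
F=\chi(\sigma)\prod_{l=1}^q\det(1-u_lT)^{-\beta/2},\qquad p'=p+\beta q/2 .
\end{gather*}
The principal branch is taken for each eigenvalue, so $F$ is bounded. Sums over $l$ run from $1$ to $q$.

\begin{lemma}\label{L1}
Suppose that $\E[\sigma^2+(\Tr T)^2+\Tr T^2]\le C$, and that for all such data and $1\le k\le q$
\begin{gather}
\E F\Big[p's_0-\frac\beta2\sum_ls_l\Big]\to0,\label{W1}\\
\E F\Big[\frac\beta2(\sigma+s_k^2)+s_{kk}+\frac\beta2\sum_{l\ne k}s_{kl}-p's_{k0}\Big]\to0.\label{W2}
\end{gather}
Along any subsequence on which $\sigma$ converges in law, its limit is nonnegative and \eqref{main} holds.
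\end{lemma}

\begin{proof}
Multiply \eqref{W2} by $u_k$, use $(u_k-u_l)s_{kl}=s_k-s_l$, and subtract \eqref{W1}. This gives
\begin{equation}\label{W3}
\E F\Big[\frac\beta2u_k(\sigma+s_k^2)+u_ks_{kk}+\frac\beta2\sum_{l\ne k}u_ls_{kl}-ps_k\Big]\to0 .
\end{equation}
Let $\Phi$ be an independent $n\times q$ matrix of standard $\mathbb F$-Gaussians of mean square $1$. Put $X=\Phi^\dagger T\Phi$ and $\ii\Theta=\frac\beta2\,\mathrm{diag}(u_1,\dots,u_q)$. In the eigenbasis of $T$ one sees that the $\Phi$-average of $\chi(\sigma)e^{\ii\Tr\Theta X}$ is $F$. Inserting $X_{kk}$, $X_{kk}^2$ or $|X_{kl}|^2$ with $l\ne k$ multiplies this average by $s_k$, $s_k^2+\frac2\beta s_{kk}$ or $s_{kl}$. Hence \eqref{W3} says that
\[
\E\,\chi(\sigma)e^{\ii\Tr\Theta X}\big[\ii\Tr\Theta(\sigma A+XAX)-p\Tr AX\big]\to0
\]
for real diagonal $A$. Off-diagonal entries of $A$ contribute zero, as is seen by changing the sign of one column of $\Phi$. The law of $X$ given $H$ is invariant under conjugation, so the limit holds for all Hermitian $A$ and all invertible Hermitian $\Theta$.

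The left side is bounded by $C(1+\|\Theta\|)$, and we may integrate it against the Fourier transform of $f\in C_c^\infty$. Thus, for any limit in law of $(\sigma,X)$, the conditional law $\mu$ of $X$ satisfies, for almost every value of $\sigma$,
\begin{equation}\label{stein}
\int\big[\partial_{\sigma A+XAX}f-p\Tr(AX)f\big]\,d\mu=0\qquad\text{for all }A,f .
\end{equation}

Let $\sigma>0$. The vector field $\sigma A+XAX$ has divergence $(2+\beta(q-1))\Tr AX$, and the derivative of $\log\det(\sigma+X^2)$ along it is $2\Tr AX$. So the density of $\sqrt\sigma\,Y_q$ solves \eqref{stein}. The quotient of $\mu$ by this density is a distribution annihilated by these vector fields and by the infinitesimal conjugations. At $X=\mathrm{diag}(x_k)$ the two families move the entry $(k,l)$ with the factors $\sigma+x_kx_l$ and $x_k-x_l$, which never vanish together. They span every tangent space, so the quotient is constant and $\mu$ is the law of $\sqrt\sigma\,Y_q$.

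Let $\sigma\le0$, and first $q=1$. Off the zeros of $\sigma+X^2$, equation \eqref{stein} makes $\mu$ a locally constant multiple of $|\sigma+X^2|^{-1-p/2}dX$. This is not integrable at the zeros, so $\mu$ is carried by them. Then \eqref{stein} reads $\int Xf\,d\mu=0$, which forces $X=0$ and $\sigma=0$. For general $q$ we get $X_{11}=0$, and $X=0$ by invariance. In all cases
\[
(\sigma,X)\Longrightarrow(\Sigma^2,\Sigma Y_q)\qquad\text{with $Y_q$ independent of $\Sigma$.}
\]

Finally we let $q$ grow. For $\nu\ge1$ we have
\[
\Tr(X/q)^\nu=q^{-\nu}\sum\re X_{k_1k_2}\cdots X_{k_\nu k_1}.
\]
Given $T$, a term with distinct indices has mean $\Tr T^\nu$, and terms with disjoint index sets are independent. All moments of $X_{kl}$ are bounded in terms of $(\Tr T)^2+\Tr T^2$. Hence $\Tr(X/q)^\nu-\Tr T^\nu\to0$ in probability as $q\to\infty$, uniformly in $L$. By \eqref{xi}, the Taylor coefficients of $\det(1-zT)$ converge in law, jointly with $\sigma$, to those of $\xi(\Sigma z)$. Tightness follows from
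\[
|\det(1-zT)|\le\exp\big(|z||\Tr T|+\tfrac12|z|^2\Tr T^2\big).\qedhere
\]
\end{proof}

\subsection{Grassmann vectors}

Let $\mathcal Q$ be the space of Hermitian $p\times p$ matrices over $\mathbb H,\mathbb C,\mathbb R$ for $\beta=1,2,4$, with $Q\cdot Q'=\Tr QQ'$. Its dimension is $D=p+2p(p-1)/\beta$. Attach a variable $M_i\in\mathcal Q$ to every index $i$, and put $M_x=\sum_\alpha M_{(x,\alpha)}$. For a power series $P$ in the real coordinates of the $M_i$ define
\[
\int P=P(\nabla_{Q_1},\dots,\nabla_{Q_n})\prod_i\det Q_i\,\Big|_{Q=0}.
\]
This is a Berezin integral in which $M_x$ is the Gram matrix of the Grassmann vectors at $x$. For functions of the $M_x$ it equals, by \cite{Sommers}, an integral over one circular ensemble per site. We need three evident properties. It is real, it factorizes over the sites, and only monomials of degree $p$ in every $M_i$ contribute.

The next lemma is a form of the known duality for products of characteristic polynomials \cite{BrHi,TS}.

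\begin{lemma}\label{L2}
Let $\Gamma^{fg}_{xy}$ be symmetric in $x,y$ and in $f,g\in\{1,\dots,p\}$. Let $H^{(1)},\dots,H^{(p)}$ be centred Gaussian Hermitian matrices whose coordinates have covariance $\Eu\,h^{(f)}_eh^{(g)}_{e'}=\frac2\beta\delta_{ee'}\Gamma^{fg}_e$. For complex diagonal matrices $m^f$, as polynomials in $\Gamma$,
\begin{multline}\label{dual}
\Eu\prod_f\det\big(m^f+\ii H^{(f)}\big)\\
=\int\exp\Big(\frac12\sum\Gamma^{fg}_{xy}\re\big(M_x^{fg}M_y^{gf}\big)+\sum m_i^fM_i^{ff}\Big).
\end{multline}
\end{lemma}

\begin{proof}
We let $\Gamma$ depend on $i,j$ rather than $x,y$, and define all averages by Wick's rule. The right side is the average of $\prod_i\det(m_i+Q_i)$. Here $m_i=\mathrm{diag}(m_i^1,\dots,m_i^p)$, and corresponding orthonormal coordinates of $Q_i$ and $Q_j$ at position $(f,g)$ have covariance $\Gamma_{ij}^{fg}$. We write both products as Berezin integrals over the same variables. The terms containing $m$ then coincide.

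For $\beta=2$ we have to compare the averages of $\exp(\ii\sum\bar\zeta_i^fH_{ij}^{(f)}\zeta_j^f)$ and $\exp(\sum Q_i^{fg}A_i^{fg})$, where $A_i^{fg}=\bar\zeta_i^f\zeta_i^g$. Both equal $\exp(\frac12\sum\Gamma_{ij}^{fg}A_i^{fg}A_j^{gf})$, because the sign from reordering cancels $\ii^2$.

For $\beta=1$ use variables $\zeta_i^a$ with $a=(f,1),(f,2)$. Let $Z$ be the symplectic unit and $A_i^{ab}=\zeta_i^a\zeta_i^b$. The two exponents are
\[
\frac\ii2\sum H_{ij}^{(f)}Z_{ac}\zeta_i^a\zeta_j^c\qquad\text{and}\qquad\frac12\sum(ZQ_i)_{ab}A_i^{ab},
\]
where $a,c$ belong to $f$. The covariance of $(ZQ_i)_{ab}$ and $(ZQ_j)_{cd}$ is $\Gamma_{ij}^{fg}(Z_{ac}Z_{bd}-Z_{ad}Z_{bc})$, where $b$ belongs to $g$. Both averages equal $\exp(\frac14\sum\Gamma_{ij}^{fg}Z_{ac}Z_{bd}A_i^{ab}A_j^{cd})$.

The case $\beta=4$ is the case $\beta=1$ read from right to left, with the roles of $i$ and $f$ exchanged and $\Gamma$ replaced by $-\Gamma/2$.
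\end{proof}

For $0\le\eta\le1$ put $\rho_\eta=\det(H^2+\eta^2)^{p/2}$, $\cZ_\eta=\Eu\rho_\eta$ and $\E_\eta=\Eu[\rho_\eta\,\cdot\,]/\cZ_\eta$. Let $\epsilon_f=(-1)^{f-1}$. Apply \eqref{dual} with
\begin{equation}\label{point}
\Gamma_{xy}^{fg}=\tau_{xy}J_{xy},\qquad m_i^f=\epsilon_f\eta+\ii\lambda v_i,
\end{equation}
and average over $\tau$ and $v$. As $n$ is even, we obtain
\begin{equation}\label{action}
\cZ_\eta=\int e^{\cS},\qquad\cS=\frac12(M,JM)+\cR+\eta\sum_{x,f}\epsilon_fM_x^{ff}.
\end{equation}
Here $(M,JM)=\sum J_{xy}M_x\cdot M_y$ and, with $\Psi(t)=\log\Eu e^{t\tau}-t$,
\begin{align*}
\cR={}&\sum_{\{x,y\},\,x\ne y}\Psi(J_{xy}M_x\cdot M_y)+\sum_x\Psi\big(\tfrac12J_{xx}M_x\cdot M_x\big)\\
&+\sum_x\log\Eu\exp\Big(\ii\lambda\sum_\alpha v_{(x,\alpha)}\Tr M_{(x,\alpha)}\Big).
\end{align*}
These are formal series. We cut them at degree $2pN$, which does not affect any integral. By (B) the polynomial $\cR$ is real, and by (A) the coefficients of $\Psi$ are nonnegative. Write $\langle P\rangle_\eta=\int Pe^{\cS}/\cZ_\eta$. Derivatives of \eqref{dual} at the point \eqref{point}, averaged over $\tau$ and $v$, relate $\langle\cdot\rangle_\eta$ to $\E_\eta$.

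By a reflection $\vartheta$ we mean one in a plane that bisects lattice bonds. It exchanges two halves $\Lambda_\pm$ of the torus. For a function $\mu$ on $\Lambda$ with sum zero put
\[
\|\mu\|_*^2=\big(\mu,(1-J)^{-1}\mu\big)=(\mu,\mu)+W^{-2}\big(\mu,(-\Delta)^{-1}\mu\big).
\]
Given $r\ge1$, let $\|P\|$ be the sum of $|\text{coefficient}|\cdot r^{\text{degree}}$ over the monomials of $P$. This norm is submultiplicative.

\begin{lemma}\label{L3}
If $P$ is real and depends only on $\Lambda_+$, then $\langle P\,\vartheta P\rangle_\eta\ge0$. Further, there is $r$, independent of $L$ and $\eta$, such that for every $P$ and every $\mu:\Lambda\to\mathcal Q$ with sum zero
\begin{equation}\label{dom}
\big|\langle e^{(\mu,M)}P\rangle_\eta\big|\le e^{\|\mu\|_*^2/2}\,\|P\| .
\end{equation}
The same $r$ serves for all $W\ge1$ and $\lambda\le1$.
\end{lemma}

\begin{proof}
We begin with a lower bound on $\cZ_\eta$. Consider the permutations $\varpi$ of the indices that move every $(x,\alpha)$ to a site $y$ with $0<y_1-x_1<L/2$ modulo $L$. They have no cycles of length one or two. Given $\tau$ and $v$, the products $\prod_i\re H_{i\varpi(i)}$ are therefore distinct multilinear monomials of top degree in independent Gaussians. Each occurs in $\det H$ with a coefficient of modulus at least $1$. The inequalities of Bessel and Jensen give
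\[
\Eu(\det H)^2\ge\beta^{-n}\sum_\varpi\prod_iJ_{i\varpi(i)} ,
\]
where $J_{ij}$ means $J_{xy}$. The sum is the permanent of a nonnegative matrix with equal row and column sums. These tend to $\frac N2(1-(1+4W^2)^{-1/2})$ as $L\to\infty$. A doubly stochastic matrix has permanent at least $n!/n^n$ \cite{vdW}. Hence $\cZ_\eta\ge\cZ_0\ge c^V$, uniformly in $W\ge1$.

On the other hand $|\int P|\le C^V$ for every monomial $P$. Since $J\ge0$ entrywise with row sums $1$, the moduli of the coefficients of $e^{\cS}$ sum to at most $e^{CV}$. So we can choose $r$ such that
\begin{equation}\label{const}
\Big|\Big\langle\prod_xr^{-\deg P}P_x\Big\rangle_\eta\Big|\le1
\end{equation}
whenever all $P_x$ are copies of the same one-site monomial $P$.

The matrix $(2J_{x,\vartheta y})_{x,y\in\Lambda_+}$ is the difference of the inverses of $1-W^2\Delta$ on even and on odd functions. The second operator exceeds the first by a nonnegative boundary term, so this matrix is positive semidefinite. By Schur's theorem its entrywise powers are too. The terms of $\cS$ that join the two halves thus have the form $\sum_jB_j\,\vartheta B_j$, with real polynomials $B_j$ on $\Lambda_+$. Expanding their exponential writes $\langle P\,\vartheta P\rangle_\eta$ as a sum of squares.

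Now give each site a label $\ell_x=(\omega_x,P_x)$, with $\omega_x\in\mathcal Q$ and $P_x$ a one-site monomial, and put
\[
\mathcal N(\ell)=\Big\langle e^{-(\omega,(1-J)M)-\frac12(\omega,(1-J)\omega)}\prod_xr^{-\deg P_x}P_x\Big\rangle_\eta .
\]
Among the terms joining different sites, the exponential only changes $(M,JM)$ into $(M+\omega,J(M+\omega))$. The same expansion and the Cauchy--Schwarz inequality give $\mathcal N(\ell)^2\le\mathcal N(\ell^+)\mathcal N(\ell^-)$, where $\ell^\pm$ is the symmetric labelling that agrees with $\ell$ on $\Lambda_\pm$.

Among the labellings with values in a given finite set, take a maximizer of $|\mathcal N|$ with the fewest bonds joining unequal labels. If there were such a bond, reflection in it would give two maximizers $\ell^\pm$, one of them with fewer such bonds. So the maximizer is constant. Then $\omega$ drops out, and \eqref{const} shows $|\mathcal N|\le1$. With $\mu=-(1-J)\omega$ this is \eqref{dom} for monomials, and hence for all $P$.
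\end{proof}

\subsection{Green functions}

We now translate Lemma \ref{L3} into estimates for $G=(H-\ii\eta)^{-1}$. By \eqref{dom} we have $\cZ_\eta/\cZ_0\le e^{C\eta V}$. Since $\rho_0\le\rho_\eta$,
\begin{equation}\label{transfer}
\E|f|\le e^{C\eta V}\,\E_\eta|f|\qquad\text{for every }f .
\end{equation}
If $f$ depends only on the variables $\gamma,\tau,v$ of a bounded number of blocks, then
\begin{equation}\label{local}
\E_\eta|f|\le C\,(\Eu|f|^2)^{1/2}.
\end{equation}
Indeed, given the other variables, $\rho_\eta$ is a nonnegative polynomial of bounded degree in the $\sqrt{\tau_e}\gamma_e$ and $v_i$ of these blocks. On this finite-dimensional space of polynomials the $L^1$ and $L^2$ norms are equivalent.

The equation defining $J$ gives $J_{xy}\ge e^{-C(1+|x-y|)}$. So every moment of $c_e$ is at most $V^{o(1)}$, and only $V^{1+o(1)}$ of the $c_e$ are nonzero. The symbol of $K$ is a product of Fej\'er kernels, so that
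\begin{equation}\label{fejer}
\hat K(0)=1,\qquad0\le\hat K(\kappa)\le(1+cR^2|\kappa|^2)^{-1}\quad\text{on }[-\pi,\pi]^d .
\end{equation}
Using real Fourier modes we write $K_{xy}=V^{-1}+\sum_{a\in\mathcal A}a_xa_y$, where each $a\in\mathcal A$ has sum zero. Because $d\ge3$ and $R\to\infty$,
\begin{equation}\label{small}
\frac1V\sum_{a\in\mathcal A}\|a\|_*^2=\frac1V\sum_{\kappa\ne0}\hat K(\kappa)\Big(1+\frac1{W^2\varepsilon(\kappa)}\Big)\to0 .
\end{equation}
Finally, let $\partial_a$ be the derivative with respect to $H^0$ in the direction $a$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\Eu\,\partial_af=\Eu\,(a,\varsigma)f,\qquad\varsigma_x=\frac{\beta\Tr\pi_xH^0}{2\tau_{xx}J_{xx}} .
\end{equation}

\begin{lemma}\label{L4}
Uniformly in $0\le\eta\le1$, in $x,y$, and in real $a$ with sum zero,
\begin{gather}
\E_\eta\Tr\pi_xG\pi_yG^\dagger\le C,\qquad\E_\eta\Tr(a\im G)^2\le C\|a\|_*^2,\label{G1}\\
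\frac1V\,\E_\eta(\varsigma,K\varsigma)\to0,\qquad\frac1V\sum_{a\in\mathcal A}\E_\eta|\Tr aG|^2\to0 .\label{G2}
\end{gather}
\end{lemma}

\begin{proof}
By Fatou's lemma we may take $\eta>0$. Differentiating \eqref{dual} in $\Gamma^{12}=\Gamma^{21}$ along a symmetric kernel $k$ gives
\[
\sum k_{xy}\,\E_\eta\Tr\pi_xG\pi_yG^\dagger=\frac\beta2\sum k_{xy}\big\langle\re(M_x^{12}M_y^{21})\big\rangle_\eta .
\]
The traces on the left are nonnegative, so \eqref{dom} proves the first bound.

Expanding \eqref{dom} to second order in $\mu$ gives $\langle(a,Q\cdot M)^2\rangle_\eta\le\|a\|_*^2$ for every unit vector $Q\in\mathcal Q$. The entry $M^{12}$ has $4/\beta$ real coordinates, and $k_{xy}=a_xa_y$ yields
\begin{equation}\label{i1}
\E_\eta\Tr aGaG^\dagger\le\|a\|_*^2 .
\end{equation}
Put $\Pi=\re\E_\eta\Tr aGaG$. Shifting $m^1$ and $m^2$ along $a$ and $-a$ and differentiating twice yields
\begin{equation}\label{i2}
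4\,\E_\eta(\im\Tr aG)^2+2\Pi=\big\langle(a,M^{11}-M^{22})^2\big\rangle_\eta\le2\|a\|_*^2 .
\end{equation}
A bound in the other direction comes from the law of $H$. For $f=(a,\varsigma)-p\re\Tr aG$, equations \eqref{ibp} and \eqref{local} give
\begin{equation}\label{i3}
0\le\E_\eta f^2=\E_\eta\partial_af\le C(a,a)+p\,\Pi .
\end{equation}
By \eqref{i2} and \eqref{i3}, each of $|\Pi|$, $\E_\eta f^2$ and $\E_\eta(\im\Tr aG)^2$ is at most $C\|a\|_*^2$. Since
\[
2\Tr(a\im G)^2=\Tr aGaG^\dagger-\re\Tr aGaG,
\]
the second bound in \eqref{G1} follows from \eqref{i1}. We also get
\[
\E_\eta|\Tr aG|^2\le C\|a\|_*^2+C\,\E_\eta(a,\varsigma)^2 .
\]
In view of \eqref{small}, only the first limit in \eqref{G2} remains to be shown.

That quantity is the second moment of the average of $\varsigma$ over $\Box$. For $x\ne y$, equations \eqref{ibp} and \eqref{dual} give $\E_\eta\varsigma_x\varsigma_y=-\langle\Tr M_x\Tr M_y\rangle_\eta$. Cut $\Box$ into $R/2$ layers of thickness two. Any two of them are mirror images lying in opposite halves of the torus, so their cross term is nonpositive by Lemma \ref{L3}. By \eqref{local} the diagonal terms add up to at most $C/R$.
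\end{proof}

A second conflict of signs shows that a certain trace of the Green function is asymptotically equal to $\sigma$. Put $B=\sum_ec_eh_e\,e$.

\begin{lemma}\label{L5}
For fixed $t>0$ and $\eta=t/V$ we have
\[
\E_\eta\big|V^{-1}\Tr BG-\sigma\big|^2\to0 .
\]
Moreover, for every integer $\nu\ge1$,
\begin{equation}\label{mom}
\E(p\sigma)^\nu=V^{-\nu}\big\langle(M,KM)^\nu\big\rangle_0+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For a block $b$ put
\[
\mathcal D_b=c_b\sum_{e\in b}h_e\partial_{h_e},\qquad w_b=c_b\sum_{e\in b}h_e\Tr eG,\qquad\Xi_b=p\,w_b-c_b\sum_{e\in b}(\gamma_e^2-1).
\]
Then $\sum_b\Xi_b=p\Tr BG-pV\sigma$. Integration by parts gives $\E_\eta\mathcal D_bf=-\E_\eta[f\re\Xi_b]$.

In replica $f$, multiply the block $b$ of $H^0$ by $\exp(t_b\epsilon_fc_b)$. This changes $\Gamma_b^{fg}$ at the rate $(\epsilon_f+\epsilon_g)K_b$, which does not depend on $\tau$. On the right of \eqref{dual} the derivative at $t_b=0$ therefore inserts the real polynomial
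\[
O_b=\frac12\sum_{(x,y):\,\{x,y\}=b}K_b\sum_{f,g}(\epsilon_f+\epsilon_g)\re\big(M_x^{fg}M_y^{gf}\big),\qquad\|O_b\|\le CK_b .
\]
On the left, the logarithmic derivative of the product is $\frac p2(w_b-\bar w_b)$. For $b\ne b'$ the mixed second derivative gives
\[
\langle O_bO_{b'}\rangle_\eta=\E_\eta\big[-p^2\im w_b\im w_{b'}+p\,\mathcal D_b\re w_{b'}\big]=-\re\E_\eta\,\Xi_b\bar\Xi_{b'},
\]
where we used $p\,\mathcal D_bw_{b'}=\mathcal D_b\Xi_{b'}$. With $O=\sum_bO_b$ this becomes
\begin{equation}\label{clash}
\E_\eta\Big|\sum_b\Xi_b\Big|^2+\langle O^2\rangle_\eta=\sum_b\big(\E_\eta|\Xi_b|^2+\langle O_b^2\rangle_\eta\big).
\end{equation}

The right side is $O(V^{3/2})$. Indeed, $|w_b|^2$ is at most the product of $c_b^2\sum_{e\in b}h_e^2$ and $\sum_{e\in b}|\Tr eG|^2$. All moments of the first factor are at most $V^{o(1)}$. The second factor is at most $CV^2$ and has bounded mean by \eqref{G1}. Splitting according to whether the first exceeds $V^{1/4}$, we get $\E_\eta|w_b|^2\le CV^{1/4}$. The other terms are bounded by \eqref{local} and \eqref{dom}.

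Next cut the torus into parallel slabs of equal even thickness, close to $\sqrt L$, and a thinner remainder. Let $O^{(j)}$ be the sum of the $O_b$ with $b$ inside slab $j$. Then
\[
\|O^{(j)}\|\le CV/\sqrt L,\qquad\Big\|O-\sum_jO^{(j)}\Big\|\le CVR/\sqrt L .
\]
Distinct slabs are mirror images, so $\langle O^{(j)}O^{(l)}\rangle_\eta\ge0$ for $j\ne l$. By \eqref{dom} it follows that $\langle O^2\rangle_\eta\ge-CV^2R/\sqrt L$. Now \eqref{clash} proves the first claim.

For the second, apply $\mathcal L=\frac2\beta\sum_eK_e\partial_{h_e}^2$ to $\rho_0$. Under $\Eu$ this is twice the derivative along $\Gamma^{fg}\to\Gamma^{fg}+tK$, so
\[
\Eu\,\mathcal L^\nu\rho_0=\cZ_0\big\langle(M,KM)^\nu\big\rangle_0 .
\]
Integration by parts turns a term with distinct $e_1,\dots,e_\nu$ into $\prod_jc_{e_j}(\gamma_{e_j}^2-1)$, which is the corresponding term of $(pV\sigma)^\nu$. By \eqref{local}, the terms with a repeated $e$ contribute at most $V^{\nu-1+o(1)}$ to either normalized expectation.
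\end{proof}

\subsection{Both sectors together}

We prove Theorem \ref{T1}. By \eqref{mom} and \eqref{dom}, $\limsup|\E\sigma^\nu|\le C^\nu$. So $\sigma$ is tight and its limits in law are bounded. The first bound in \eqref{G1} at $\eta=0$ gives $\E[(\Tr T)^2+\Tr T^2]\le C$.

The second bound in \eqref{G1} at $\eta=1/V$, together with \eqref{transfer} and the spectral decomposition of $\im G$, gives the first estimate in \eqref{que}. The second follows by taking $a=\delta_x-1/V$, for which $\|a\|_*\le C$, and summing over $x$. Here we use that the mean number of levels with $|E_j|\le t/V$ is at most $t^2\,\E\Tr T^2$.

It remains to verify \eqref{W1} and \eqref{W2}. By \eqref{transfer}, the estimates of Lemma \ref{L4} hold under $\E$ for every $G_l$ with $l\ge0$, and that of Lemma \ref{L5} for $l\ge1$. Let $F'$ be $F$ with $\chi'$ in place of $\chi$. The gradient in $H^0$ is
\[
\nabla(\rho_0F)=\rho_0\,(F\Omega+F'\nabla\sigma),\qquad\Omega=p'G_0-\frac\beta2\sum_lG_l .
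\]
The functions $\rho_0F$ and $\rho_0F\Tr eG_l$, $l\ge0$, extend continuously by zero to $\det H=0$. Since $p\ge2$, their gradients are polynomially bounded. So we may integrate by parts.

First apply \eqref{ibp} to $\rho_0F$ with $a=1$. The left side of \eqref{W1} equals
\[
V^{-1}\E\big[F\,(1,\varsigma)-F'\partial_1\sigma\big].
\]
For any $a$ we have $\partial_a\sigma=\frac2{pV}\sum_xa_xc_{xx}\varsigma_x$, so $\E(\partial_a\sigma)^2\le C(a,a)/V$. Also $V^{-2}(1,\varsigma)^2\le V^{-1}(\varsigma,K\varsigma)$. Hence \eqref{G2} proves \eqref{W1}.

Next we show that, for $k\ge1$ and $l\ge0$,
\begin{equation}\label{off}
\frac1V\sum_{a\in\mathcal A}\E F\Tr aG_kaG_l\to0 .
\end{equation}
For two equal indices $l\ge0$, equation \eqref{ibp} gives
\[
\E F\Tr aG_laG_l=\E\Big[\Tr(aG_l)\big(F\Tr a\Omega-F\,(a,\varsigma)+F'\partial_a\sigma\big)\Big].
\]
After summation over $a$ and division by $V$ this tends to zero, by the Cauchy--Schwarz inequality, \eqref{small} and \eqref{G2}. By polarization it remains to treat $\Tr(a(G_k-G_l))^2$. Take $\eta=1/V$. On the eigenvector $\psi_j$ the eigenvalue of $G_k-G_l$ has modulus at most
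\[
C\,\frac{V}{1+V^2E_j^2}\,\big(1+(VE_j)^{-2}\big)^{1/2}.
\]
The fraction is the eigenvalue of $\im G$, and $1+(VE_j)^{-2}\le\rho_\eta/\rho_0$ for every $j$. Therefore
\[
\rho_0\,\big|\Tr(a(G_k-G_l))^2\big|\le C\rho_\eta\Tr(a\im G)^2 .
\]
Now \eqref{off} follows from \eqref{G1}, \eqref{small} and $\cZ_\eta\le C\cZ_0$.

Finally, integrate $V^{-1}\sum_eK_e\,\partial_{h_e}(\rho_0F\Tr eG_k)$ by parts:
\begin{equation}\label{loop}
\frac1V\,\E F\Big[\sum_eK_e\big(\Tr eG_keG_k-\Tr eG_k\Tr e\Omega\big)+\frac\beta2\Tr BG_k\Big]=o(1).
\end{equation}
The right side stands for $\frac\beta{pV^2}\E F'\sum_ec_e^2h_e\Tr eG_k$, which is at most $V^{-1+o(1)}$ in modulus by \eqref{local} and \eqref{G1}. For complex linear combinations $A,A'$ of Hermitian matrices, summation over the basis gives
\begin{align*}
\sum_eK_e\Tr eA\Tr eA'&=\sum_{x,y}K_{xy}\Tr\pi_xA\pi_yA',\\
\sum_eK_e\Tr eAeA&=\sum_{x,y}K_{xy}\Big[\frac\beta2\Tr\pi_xA\Tr\pi_yA+\Big(1-\frac\beta2\Big)\Tr\pi_xA\pi_yA\Big].
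\end{align*}
Insert $K_{xy}=V^{-1}+\sum_{a\in\mathcal A}a_xa_y$. By \eqref{G2} and \eqref{off}, only the constant $V^{-1}$ survives in \eqref{loop}. By Lemma \ref{L5} we may replace $V^{-1}\Tr BG_k$ by $\sigma$. What is left is
\[
\E F\Big[\frac\beta2s_k^2+\Big(1-\frac\beta2\Big)s_{kk}-p's_{k0}+\frac\beta2\sum_ls_{kl}+\frac\beta2\sigma\Big]\to0,
\]
which is \eqref{W2}. Lemma \ref{L1} completes the proof of Theorem \ref{T1}. \qed

\subsection{The density}

We prove Theorem \ref{T2}. Take $\eta=0$ and fix $t>0$. By \eqref{mom} and \eqref{dom}, along the subsequence,
\[
\E e^{-tp\Sigma^2}=\lim\big\langle e^{-t(M,KM)/V}\big\rangle_0 .
\]
Rescale all $M_i$ by $s=1+t/V$. Since $\int P(sM)=s^{pn}\int P(M)$,
\[
\big\langle e^{-t(M,KM)/V}\big\rangle_0=s^{-pn}\big\langle e^{t(M,(J-K)M)/V}e^{P}\big\rangle_0 ,
\]
where $P$ is a polynomial with $\|P\|\le2pNt\,\|\cR\|/V+o(1)$.

By \eqref{fejer}, $J-K$ is positive semidefinite for large $L$, and it annihilates constants. So the first exponential on the right is the average of $e^{(\mu,M)}$ over a Gaussian field $\mu$ with sum zero, whose $D$ components have covariance $2t(J-K)/V$. We apply \eqref{dom} and use $\hat J/(1-\hat J)=1/(W^2\varepsilon)$. The average of $e^{\|\mu\|_*^2/2}$ is at most
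\[
\prod_{\kappa\ne0}\Big(1-\frac{2t}{VW^2\varepsilon(\kappa)}\Big)^{-D/2}\longrightarrow e^{tDI_d/W^2},
\]
because $V\varepsilon(\kappa)\ge cL^{d-2}\to\infty$. Hence, for all $t>0$,
\[
\E e^{-tp\Sigma^2}\le\exp\Big[-t\Big(pN-\frac{DI_d}{W^2}-2pN\limsup\frac{\|\cR\|}V\Big)\Big].
\]
Letting $t\to\infty$ shows that $p\Sigma^2$ is almost surely at least the expression in round brackets. In the Gaussian case $\cR=0$, which gives (a). In general $\Psi$ and the potential term start at second order. For $W\ge1$ and $\lambda\le1$ we thus have $\|\cR\|\le CV(J_{00}+\lambda^2)$, where $J_{00}=\max J_{xy}$ satisfies $\limsup J_{00}\le I_d/W^2$. This gives (b).

For (c) let $W\le1$, so that $1\ge J_{00}\ge(1+2dW^2)^{-1}$. Formula \eqref{action} is a polynomial identity and holds for complex $\eta$. The one-site terms of $\cS$ have the partition function
\[
z(\eta)=\pm\Eu\det(H_{xx}^2+\eta^2)^{p/2}.
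\]
This is bounded away from zero on a disc $|\eta|\le\eta_0$ independent of $W$ and $L$. There the normalized one-site integral of a monomial is at most $r^{\deg}$ in modulus, for a new constant $r$ which we now use in $\|\cdot\|$.

Write the factor of $e^{\cS}$ belonging to a pair $x\ne y$ as $1+P_{xy}$. Then $\sum_y\|P_{xy}\|\le\delta=CW^2$. Expanding the product over pairs shows that $\cZ_\eta/z(\eta)^V$ is the partition function of a gas of disjoint sets $\mathcal X\subset\Lambda$ with $|\mathcal X|\ge2$. The activity $w(\mathcal X)$ is bounded by the sum of $\prod\|P_{xy}\|$ over the connected graphs on $\mathcal X$. Choosing a spanning tree gives
\[
\sum_{\mathcal X\ni x,\ |\mathcal X|=\nu}|w(\mathcal X)|\le e^{\nu\delta}\,\frac{\nu^{\nu-2}}{(\nu-1)!}\,\delta^{\nu-1}.
\]
Such a partition function is nonzero if $\sum_{\mathcal X\ni x}|w(\mathcal X)|e^{|\mathcal X|}\le1$ for all $x$ \cite{KP}, and this holds for small $W$.

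Thus $\cZ_\eta$, a polynomial of degree $pn/2$ in $\eta^2$, has no zeros with $|\eta|\le\eta_0$. Its logarithmic derivative in $\eta^2$ at zero is $\frac p2\E\Tr H^{-2}$, so $\E\Tr H^{-2}\le n/\eta_0^2$. In particular no levels survive on the scale $1/V$. Since $\xi$ has zeros almost surely, $\Sigma=0$. \qed

\end{document}
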